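# Weak recovery and detection at the critical point of sparse stochastic block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mossel, Sly and Sohn proved that weak recovery and detection are equivalent in the sparse symmetric block model, except at one critical average degree $d_*$. We settle this remaining case for every block model with positive connectivities, assortative or not. At $d=d_*$, detection is possible if and only if $d_*$ equals the Kesten–Stigum threshold. Weak recovery is possible if and only if the limiting mutual information has a corner at $d_*$.

If $d_*$ is below the Kesten–Stigum threshold, there is always a corner, so the communities can be weakly recovered although they cannot be detected. The two tasks then disagree exactly in a window of width $n^{-1/2}$ around $d_*$. The main step is a formula for the mutual information with the optimal error $O(\sqrt n)$, which needs no convexity, uniqueness or non-degeneracy assumption.

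## 1 Introduction

A stochastic block model gives each vertex a hidden community and joins vertices with probabilities that depend on their communities. At constant average degree there are two basic tasks. *Weak recovery* asks for an estimate correlated with the communities. *Detection* asks for a test with vanishing error against the Erdős–Rényi graph of the same average degree.

Mossel, Sly and Sohn [MSS24, Theorem 1.1] showed that in the symmetric model these tasks have a common threshold $d_*$. Below it the two random graphs are contiguous, and above it they can be distinguished along a subsequence. Their theorem excludes $d=d_*$. They note that for two communities detection is possible there and weak recovery is not. This leaves the question:

> *Which of the two tasks can be solved at the critical point?*

We answer it for all block models with positive connectivities.

### 1.1 Results for symmetric block models

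Give $n$ vertices independent uniform labels $\sigma_v\in[q]$. Join equally labelled vertices with probability $a/n$ and other pairs with probability $b/n$, where $a,b>0$ and $a\ne b$. Put
$$d=\frac{a+(q-1)b}{q},\qquad \lambda=\frac{a-b}{a+(q-1)b},\qquad I_0=\frac{a}{qd}\log\frac ad+\frac{(q-1)b}{qd}\log\frac bd .$$
We fix $q$ and $\lambda$, which fixes $I_0$, and vary $d$. Let $d_*$ be the weak recovery threshold and $d_{\rm KS}=\lambda^{-2}$ the Kesten–Stigum threshold. Then $d_*\le d_{\rm KS}$ [AS18].

**Theorem 1.1** (Special case of Theorems 2.2–2.4). *For every $q\ge2$ and $\lambda\ne0$, the following hold at $d=d_*$.*

1. *Detection is possible if and only if $d_*=d_{\rm KS}$.*
2. *Weak recovery is possible if and only if the function $d\mapsto\lim_n I(\sigma;G)/n$, which is well defined, is not differentiable at $d_*$. This is the case whenever $d_*<d_{\rm KS}$.*

*Suppose further that $d_*<d_{\rm KS}$, and let $d_n=d_*+s_n/\sqrt n\to d_*$.*

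3. *Detection is possible along $(d_n)$ if and only if $s_n\to+\infty$. Weak recovery is impossible along $(d_n)$ if and only if $s_n\to-\infty$.*
4. *At $d=d_*$ we have $I(\sigma;G)=\frac{d_*n}{2}I_0-\Theta(\sqrt n)$.*

So the equivalence of [MSS24] fails at every critical point, unless the transition is discontinuous and lies exactly at $d_{\rm KS}$. The case $d_*<d_{\rm KS}$ includes assortative models. By [BMNN16, Theorem 1], it occurs for $q\ge11$ and all small $\lambda$ of either sign.

### 1.2 Proof techniques

Changing $d$ by $O(n^{-1/2})$ gives a contiguous model. The problem is therefore to show that the transition of the $n$-vertex model is within $O(n^{-1/2})$ of its limit $d_*$. For this we need the expected log-likelihood ratio up to $O(\sqrt n)$. An error $O(\sqrt n\log n)$ would not suffice.

We use Guerra's interpolation [Gue03] for the lower bound and the Aizenman–Sims–Starr scheme [ASS03] for the upper bound. There are two obstacles. First, the interpolation remainder is a quadratic form $\mathcal E$ which has no sign in general, notably for assortative models. Second, the relevant belief propagation fixed points may be non-unique and only marginally stable.

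Three observations overcome them.

- After revealing about $\sqrt n$ noisy labels, the empirical law of the posterior marginals solves the fixed point equation with mean square error $O(n^{-1/2})$. This follows from a leave-one-out argument.
- The form $\mathcal E$ is positive on the difference of two fixed points when one is more informative than the other.
- The form $\mathcal E$ is also positive on every marginal direction at an optimal fixed point. This comes from positivity of the covariance operator on the infinite tree.

Hence $\mathcal E$ can be negative only in directions where the fixed point equation is well conditioned. These directions cost $O(\sqrt n)$ in total.

### 1.3 Further related work

**Thresholds.** At $d_{\rm KS}$, weak recovery is impossible for $q=2$ [MNS15], for $q\in\{3,4\}$ and large degree [MSS23], and, by a recent preprint, for $q=3$ and all degrees [OAI26]. For disassortative models the threshold, and contiguity below it, were obtained in [CKPZ18, CEJKK18]. The truncated second moment argument in Section 3.3 is that of [MSS24].

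**Mutual information.** The Bethe formula was predicted in [DKMZ11]. It is proved under a convexity condition in [CKPZ18], and the case of two symmetric assortative communities follows from [YP23]. Dominguez and Mourrat [DM24] represent the limit, if it exists, by a critical point. They also show that optimizing over all laws can give a wrong value. For the spiked Wigner model, [EK18] obtain a rate by controlling the overlap along the interpolation.

**Tools.** Decorrelation by revealing labels is from [Mon08, CKPZ18]. Our leave-one-out bound is of the kind used in learning theory [BE02]. Lemma 5.1 adapts monotonicity properties of potential functionals from coding theory [KYMP14].

## 2 Main results in the general case

### 2.1 Block models and the Bethe functional

Let $\pi$ be a positive probability vector on $[q]$. Let $M\neq\mathbf 1\mathbf 1^{\sf T}$ be a symmetric matrix with positive entries and $M\pi=\mathbf 1$. (If expected degrees depend on the label, then $d_*=0$.) Under $P_d$, the labels $\sigma_v$ are i.i.d. with law $\pi$, and edges appear independently with probabilities $dM(\sigma_u,\sigma_v)/n$. Let $Q_d$ be the Erdős–Rényi law with edge probability $d/n$.

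Write $D(m)$ for the diagonal matrix with diagonal $m$. Let $1=\lambda_1,\lambda_2,\dots,\lambda_q$ be the eigenvalues of $MD(\pi)$, and put
$$\lambda=\max_{i\ge2}|\lambda_i|,\qquad d_{\rm KS}=\lambda^{-2},\qquad I_0=\sum_{i,j}\pi_i\pi_jM_{ij}\log M_{ij}.$$

**Definition 2.1.** Along a sequence $(d_n)$, *weak recovery* is possible if some estimator $\hat\sigma(G)$ satisfies
$$\limsup_n\ \mathbb E\max_{\tau\in S_q}\frac1q\sum_i\frac{|\{v:\sigma_v=i,\ \hat\sigma_v=\tau(i)\}|}{|\{v:\sigma_v=i\}|}>\frac1q .$$
*Detection* is possible if the total variation distance between the laws of $G$ under $P_{d_n}$ and $Q_{d_n}$ tends to $1$. The threshold $d_*$ is the infimum of the constant degrees at which weak recovery is possible.

Let $\Delta$ be the simplex of probability vectors on $[q]$, and let $\mathcal P$ be the set of laws on $\Delta$ with mean $\pi$. A *mark* is an element of
$$\mathcal B=\{b\in\mathbb R^q:\ \pi\cdot b=1,\ b\ge b_0\mathbf 1\},\qquad b_0=\tfrac12\min_{i,j}M_{ij}.$$
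Let $h$ be a finite measure on $\mathcal B$. Draw $i\sim\pi$ and observe a Poisson process of marks with intensity $b(i)h(db)$. Let $\mathsf T(h)\in\mathcal P$ be the law of the posterior of $i$. Let $\Psi(h)$ be the relative entropy of the observation with respect to a Poisson process of intensity $h$.

For $\alpha\in\mathcal P$, let $\hat\alpha$ be the law of $Mm\in\mathcal B$ when $m\sim\alpha$. With $\ell(z)=z\log z-z+1$, define
$$\mathcal E(\alpha,\gamma)=\iint\ell(m^{\sf T}Mm')\,\alpha(dm)\gamma(dm'),\qquad \mathcal E(\alpha)=\mathcal E(\alpha,\alpha).$$
For a parameter $p=(d,h)$, the belief propagation map, the Bethe functional and its optimal value are
$$T_p\alpha=\mathsf T(h+d\hat\alpha),\qquad B_p(\alpha)=\Psi(h+d\hat\alpha)-\tfrac d2\mathcal E(\alpha),\qquad f(p)=\max_{\alpha=T_p\alpha}B_p(\alpha).$$
Both $T_p$ and $B_p$ are weakly continuous on the compact convex set $\mathcal P$, so the maximum exists. A fixed point attaining it is called a *maximizer*. We write $f(d)$ for $f(d,0)$.

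### 2.2 Main results

**Theorem 2.2.** *For every $d>0$, the laws of the graph satisfy*
$$D_{\rm KL}(P_d\,\|\,Q_d)=nf(d)+O(\sqrt n),\qquad I(\sigma;G)=n\big(\tfrac d2I_0-f(d)\big)+O(\sqrt n).$$
*Moreover $d_*=\max\{d:f(d)=0\}\le d_{\rm KS}$.*

**Theorem 2.3.** *At $d=d_*$, detection is possible if and only if $d_*=d_{\rm KS}$. Weak recovery is possible if and only if the right derivative $f'(d_*+)$ is positive. If $d_*<d_{\rm KS}$, then $f'(d_*+)>0$.*

**Theorem 2.4.** *Suppose $d_*<d_{\rm KS}$ and $d_n=d_*+s_n/\sqrt n\to d_*$.*

1. *Detection is possible if and only if $s_n\to+\infty$.*
2. *The following are equivalent: weak recovery is impossible; $P_{d_n}$ is contiguous with respect to $Q_{d_n}$; $s_n\to-\infty$.*
3. *If $(s_n)$ is bounded, then weak recovery holds with $\liminf$ in place of $\limsup$, and $D_{\rm KL}(P_{d_n}\|Q_{d_n})=\Theta(\sqrt n)$.*

The last statement shows that the error in Theorem 2.2 cannot be improved in general. We do not compute the limiting probability of success inside the window, and we do not treat the hypergraph models of [MSS24].

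## 3 Proofs

This section derives the theorems from three propositions, which are proved in Sections 4–6.

**Notation.** Parameters range over a bounded set, with distance $|d-d'|+|h-h'|$, where $|\cdot|$ denotes total variation for measures. We write $p+g=(d,h+g)$ and
$$[g,\alpha]=\iint\ell(b\cdot m)\,g(db)\,\alpha(dm).$$
The relation $\alpha\preceq\gamma$ means that $\alpha(\phi)\le\gamma(\phi)$ for all convex $\phi$.

Let $\|\cdot\|_a$ be the norm dual to $C^a(\Delta)$. Put $\|\cdot\|=\|\cdot\|_K$, for a large integer $K\ge2q+3$ fixed in Section 5.2. This norm metrizes weak convergence on $\mathcal P$, and $|\mathcal E(x,y)|\le C\|x\|\|y\|$.

### 3.1 A Poisson model with side information

Given $p=(d,h)$ and $\sigma$, the *data* $X$ are as follows. Each pair $uv$ receives ${\rm Poi}(dM(\sigma_u,\sigma_v)/n)$ edges. Each vertex $v$ receives a Poisson process of marks with intensity $b(\sigma_v)h(db)$. Let $L$ be the density of $X$ with respect to the *reference law*, in which these rates are $d/n$ and $h$. Put $F_n(p)=\mathbb E\log L$.

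We write $\langle\cdot\rangle$ for posterior expectation, $m_v$ for the posterior law of $\sigma_v$, and $\mu_{v_1\dots v_k}$ for joint posterior laws. The chain rule for relative entropy gives
$$\partial_dF_n=\frac{n-1}2\,\mathbb E\,\ell\big(\langle M(\sigma_1,\sigma_2)\rangle\big),\qquad \partial_tF_n(p+tg)=n\,\mathbb E\int\ell(b\cdot m_1)\,g(db).\tag{3.1}$$
So $F_n/n$ is uniformly Lipschitz. By Jensen's inequality it is convex in $d$ and along each direction $g\ge0$.

Adding one edge or mark changes $\log L$ by $O(1)$. Any function $U$ of the data with this property satisfies
$$\mathbb E\,e^{t(U-\mathbb EU)}\le e^{Ct^2n},\qquad |t|\le1.\tag{3.2}$$
Indeed, given $\sigma$ this is the usual Poisson bound, and $\mathbb E[U\mid\sigma]$ has bounded differences.

The extreme points $b^i=b_0\mathbf 1+(1-b_0)e_i/\pi_i$ of $\mathcal B$ are called *pins*. Put $\varpi=\sum_i\pi_i\delta_{b^i}$. Pins with intensity $\theta\varpi$ arrive at rate $\theta$ whatever the label. Each reports the label through a fixed invertible channel with positive entries.

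Write $p\trianglelefteq p'$ if the data at $p$ can be simulated from the data at $p'$ without the labels. Every mark is a convex combination of pins, so $p+g\trianglelefteq p+C|g|\varpi$.

The *perturbed data* at $p$ are the data at $p+\theta\varpi$, where $\theta$ is uniform on $[n^{-1/2},2n^{-1/2}]$ and is observed. Let
$$\tilde F_n(p)=\mathbb E_\theta F_n(p+\theta\varpi)=F_n(p)+O(\sqrt n).$$
The empirical law of the perturbed marginals $(m_v)$ has a mean $\bar m$ with $\mathbb E|\bar m-\pi|^2\le1/n$. Mix it with a point mass of weight $O(|\bar m-\pi|)$ so that its mean becomes $\pi$. Call the result $\boldsymbol\nu_n(p)\in\mathcal P$.

### 3.2 Three propositions

**Proposition 3.1.** *Uniformly in $p$, the perturbed data and $\boldsymbol\nu_n=\boldsymbol\nu_n(p)$ satisfy the following.*

1. *$\mathbb E|\mu_{12}-m_1\otimes m_2|^2=O(n^{-1/2})$ and $\frac1n\partial_d\tilde F_n=\frac12\mathbb E\,\mathcal E(\boldsymbol\nu_n)+O(n^{-1/2})$.*
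2. *$\tilde F_{n+1}(p)-\tilde F_n(p)=\mathbb E\,B_p(\boldsymbol\nu_n)+O(n^{-1/2})$.*
3. *$\mathbb E\|\boldsymbol\nu_n-T_p\boldsymbol\nu_n\|^2=O(n^{-1/2})$.*
4. *If $p_n\trianglelefteq p_n'$, there is a coupling under which every subsequential limit law of $(\boldsymbol\nu_n(p_n),\boldsymbol\nu_n(p'_n))$ is supported on pairs $\alpha\preceq\alpha'$.*

**Proposition 3.2.** *Let $h=0$, and call a fixed point other than $\delta_\pi$ nontrivial.*

1. *Every nontrivial fixed point $\gamma$ has $\mathcal E(\gamma)>0$.*
2. *If $f(d)=0$, then $d\le d_{\rm KS}$.*
3. *If $d_j\to d<d_{\rm KS}$, then nontrivial fixed points at $d_j$ cannot converge to $\delta_\pi$.*

**Proposition 3.3.** *For every $d>0$ there is a maximizer $\nu^+$ that dominates all maximizers in the order $\preceq$, and $f'(d+)=\frac12\mathcal E(\nu^+)$. There are $C,\varepsilon>0$ such that, for all $n$ and $|d'-d|\le\varepsilon$,*
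$$F_n(d)\le nf(d)+C\sqrt n,\tag{3.3}$$
$$F_n(d')\ge n\big[f(d)+f'(d+)(d'-d)-C(d'-d)^2\big]-C\sqrt n.\tag{3.4}$$

### 3.3 Proof of Theorems 2.2–2.4

**Reduction to the Poisson model.** Give each edge of the simple graph an independent ${\rm Poi}(1/n)$ number of extra copies. This changes none of the inference problems. Given $\sigma$, the log-density of the result with respect to the Poisson multigraph is $O(1+|E|/n+N)$, where $|E|$ counts the edges and $N$ the extra copies. So each of the two joint laws of $(\sigma,G)$ has a density with bounded second moment with respect to the other.

The same is true of two Poisson models whose degrees differ by $O(n^{-1/2})$, and both statements hold for the null models. Weak recovery, detection and contiguity are unchanged by such replacements. They are also monotone in the degree, by deleting edges at random.

By (3.2) and Cauchy–Schwarz, $D_{\rm KL}(P_d\|Q_d)=F_n(d)+O(\sqrt n)$. Also
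$$I(\sigma;G)+D_{\rm KL}(P_d\|Q_d)=\mathbb E\,D_{\rm KL}\big(P_d(\cdot\mid\sigma)\,\|\,Q_d\big)=\tfrac{dn}2I_0+O(1).$$
So Proposition 3.3 gives both formulas in Theorem 2.2. From now on we work in the Poisson model.

**The threshold.** Let $U_n(d)=\mathbb E|\mu_{12}-\pi\otimes\pi|^2$ for the unperturbed data. It is nondecreasing in $d$. By [MSS24, Proposition 4.3], which applies to any vertex-exchangeable observation, weak recovery is impossible along a sequence if and only if $U_n\to0$ along it.

Let $d_0=\max\{d:f(d)=0\}$, which is at most $d_{\rm KS}$ by Proposition 3.2. If $d>d_0$, convexity gives $\partial_dF_n(d)\ge F_n(d)/d\ge cn$. Then $U_n(d)\ge c'$ by (3.1). Thus $d_*\le d_0$. In particular $d_0>0$, since $d_*\ge1$ by [MSS24, Proposition 3.1].

Next, $\tilde F_n$ is convex and nonnegative, and $\tilde F_n(d_0)\le C\sqrt n$ by (3.3). Hence at $d_0-s/\sqrt n$ we have $\partial_d\tilde F_n\le Cn/s$, and so $\mathbb E\,\mathcal E(\boldsymbol\nu_n)\le 2C/s+o(1)$. Limit laws of $\boldsymbol\nu_n$ are supported on the compact set of fixed points at $d_0$, where $\mathcal E$ vanishes only at $\delta_\pi$. So $\limsup_n\mathbb E|m_1-\pi|^2$ tends to $0$ as $s\to\infty$. Proposition 3.1(1), and Jensen's inequality to remove the pins, give
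$$\lim_{s\to\infty}\limsup_n\,U_n(d_0-s/\sqrt n)=0.\tag{3.5}$$
Therefore $d_*=d_0$, which completes Theorem 2.2. It also follows that weak recovery is impossible when $s_n\to-\infty$.

If $f'(d_*+)=0$, convexity gives $\partial_d\tilde F_n(d_*)=o(n)$. The same argument then shows that weak recovery is impossible at $d_*$.

**Discontinuous transitions.** Suppose $d_*<d_{\rm KS}$. Maximizers at $d>d_*$ are nontrivial, because $B_d(\delta_\pi)=0<f(d)$. By Proposition 3.2(3), any limit of them as $d\downarrow d_*$ is a nontrivial maximizer at $d_*$. So $\nu^+\ne\delta_\pi$ and $f'(d_*+)>0$.

Now assume only that $f'(d_*+)>0$, and let $d'=d_*+s/\sqrt n$ with $s$ a large constant. For large $n$, (3.3) and (3.4) give
$$F_n(d')\ge F_n(d')-F_n(d_*)\ge cs\sqrt n .$$
By convexity $\partial_dF_n(d')\ge cn$, so weak recovery is possible at $d'$ along every subsequence. By the reduction above, the same holds whenever $(s_n)$ is bounded below, and in particular at $d_*$.

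Let $E_n=\{\log L>\sqrt n\}$, with $L$ computed at $d'$. By (3.2) and Markov's inequality,
$$P_{d'}(E_n)\ge1-C/s^2,\qquad Q_{d'}(E_n)\le e^{-\sqrt n}.$$
By monotonicity, detection is possible if $s_n\to\infty$. If $(s_n)$ is bounded, Cauchy–Schwarz gives $P_{d_n}(E_n)\ge c$ and $Q_{d_n}(E_n)\le Ce^{-c\sqrt n}$. This also holds for the simple graph with its extra copies. Hence the relative entropy is $\Omega(\sqrt n)$, and it is $O(\sqrt n)$ by (3.3). Passing to subsequences and using monotonicity, contiguity fails unless $s_n\to-\infty$.

**Impossibility of detection.** Let $d_n\to d_*<d_{\rm KS}$. For two labellings $\sigma,\sigma'$, let $R$ be the empirical law of $(\sigma_v,\sigma'_v)$. Put
$$Z=R-\pi\pi^{\sf T},\qquad |Z|_\pi^2=\sum_{i,j}\frac{Z_{ij}^2}{\pi_i\pi_j},\qquad A=M-\mathbf 1\mathbf 1^{\sf T}.$$
Since $A\pi=0$, the likelihood ratios given the labels satisfy
$$\mathbb E_Q[L_\sigma L_{\sigma'}]=\exp\Big(\frac {d_n}n\sum_{u<v}A(\sigma_u,\sigma_v)A(\sigma'_u,\sigma'_v)\Big)\le C\exp\Big(\frac{nd_n\lambda^2}2|Z|_\pi^2\Big).$$
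Let $\sigma,\sigma'$ be independent samples from the prior. By Stirling's formula, each value of $Z$ with $|Z|_\pi\le\varepsilon$ has probability at most
$$Cn^{-(q^2-1)/2}\exp\big(-n(\tfrac12-C\varepsilon)|Z|_\pi^2\big).$$
As $d_*\lambda^2<1$, we can fix $\varepsilon$ so that $\mathbb E_Q\big[L^2\langle\mathbf 1\{|Z|_\pi\le\varepsilon\}\rangle\big]\le C$. Here the bracket refers to two independent posterior samples.

Let $\mathcal A$ be the event that this bracket is at least $1/2$. Cauchy–Schwarz gives, for every event $E$,
$$P_{d_n}(E)\le P_{d_n}(\mathcal A^c)+\sqrt{2C\,Q_{d_n}(E)}.\tag{3.6}$$
Expanding $|Z|_\pi^2$ in one- and two-vertex marginals shows that $P_{d_n}(\mathcal A^c)\le C\sqrt{U_n(d_n)}+o(1)$.

If $s_n\to-\infty$, then (3.5) and (3.6) give contiguity. If $s_n=-s$ with $s$ a large constant, then $P_{d_n}(\mathcal A^c)\le1/2$, so detection fails along every subsequence. By the reduction above, it fails along every subsequence on which $(s_n)$ is bounded above. This proves Theorem 2.4.

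**The case $d_*=d_{\rm KS}$.** As noted in [MSS24], short cycles give a test. Let $a_r=\sum_{i\ge2}\lambda_i^r$. The numbers of $r$-cycles converge to independent Poisson variables, with means $d^r/2r$ under $Q_d$ and $d^r(1+a_r)/2r$ under $P_d$ [BJR07, BMNN16]. For even $r$ we have $a_r\ge\lambda^r$, so $\sum_rd^ra_r^2/r=\infty$ at $d_{\rm KS}$. By Kakutani's theorem the two limit laws are singular, so detection is possible. This proves Theorem 2.3. ∎

## 4 Quantitative cavity estimates

This section proves Proposition 3.1. All data are perturbed, and "pins" means the extra pins. We write $Y\approx Y'$ if $\mathbb E|Y-Y'|^2=O(n^{-1/2})$.

We use two elementary facts.

**(F1)** If a random signed measure $z$ satisfies $\mathbb E|z(\phi)|^2\le\varepsilon\|\phi\|_{C^a}^2$ for each $\phi$, then $\mathbb E\|z\|_{a+q+1}^2\le C\varepsilon$. To see this, extend test functions to a torus, expand in Fourier series and apply Minkowski's inequality.

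**(F2)** Let $\xi_1,\dots,\xi_J$ be exchangeable and bounded by $2$. Suppose $\xi_1',\xi_2'$ satisfy $\mathbb E\xi_1\xi_2'=\mathbb E\xi_1'\xi_2=\mathbb E\xi_1'\xi_2'=0$. Then $\mathbb E\xi_1\xi_2=\mathbb E(\xi_1-\xi_1')(\xi_2-\xi_2')$, so
$$\mathbb E\Big(\frac1J\sum_j\xi_j\Big)^2\le\frac4J+\max_{j=1,2}\mathbb E(\xi_j-\xi_j')^2 .$$

For independent uniform vertices $v_1,\dots,v_k$, put
$$\Gamma_k=\mu_{v_1\dots v_k}-m_{v_1}\otimes\dots\otimes m_{v_k},\qquad \rho=\frac1n\sum_v\delta_{(\sigma_v,m_v)},\qquad\bar\rho=\langle\rho\rangle .$$

**Lemma 4.1.** *We have $\mathbb E|\Gamma_k|^2\le C^kn^{-1/2}$ and $\mathbb E\|\rho-\bar\rho\|^2_{q+2}\le Cn^{-1/2}$. For smooth $\Phi$ on $([q]\times\Delta)^k$,*
$$\Big|\mathbb E\sum_{i_1,\dots,i_k}\Gamma_k(i_1,\dots,i_k)\,\Phi(i_1,m_{v_1},\dots,i_k,m_{v_k})\Big|\le Ck^2n^{-1/2}\|\Phi\|_{C^{2q+4}}.\tag{4.1}$$

Cauchy–Schwarz alone would give only $n^{-1/4}$ in (4.1).

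*Proof.* The number $J$ of pins satisfies $\mathbb P(J=j)\le n^{-1/2}$ for all $j$. Also $J\ge\sqrt n/2$ outside an event of probability $e^{-c\sqrt n}$. Let $m^{(j)}$ denote the marginals after $j$ pins. They form a bounded martingale, so for a uniform vertex $v$,
$$\sum_j\mathbb E|m_v^{(j+1)}-m_v^{(j)}|^2\le1.\tag{4.2}$$
Thus adding or removing $k$ pins changes $m_v$ by at most $kn^{-1/2}$ in mean square.

Place $k$ further pins at $v_1,\dots,v_k$, and write the joint law of their outcomes as a product of successive conditional laws. Each list of outcomes has probability at least $c^k$. So this joint law differs from the product of its marginals by at most $C^kn^{-1/2}$ in mean square. Inverting the pin channel gives the first claim.

For the second claim, let $W(\cdot,\cdot)$ be the pin channel, and fix $i\in[q]$ and $\phi$ with $\|\phi\|_{C^1}\le1$. Let pin $j$ have position $u_j$ and outcome $y_j$, and let $m^{-j}$ be the marginals without it. Put
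$$\xi_j=\mathbf 1\{y_j=i\}\,\phi(m^{-j}_{u_j})-\frac1n\sum_vW(\sigma_v,i)\,\phi(m_v^{-j}).$$
This variable is centered given $\sigma$ and all data other than pin $j$. Define $\xi_1',\xi_2'$ in the same way, with both pins $1$ and $2$ removed from the marginals. By (F2), applied given $J$, and by (4.2), we have $J^{-1}\sum_j\xi_j\approx0$. Using (4.2) again,
$$\frac1n\sum_vW(\sigma_v,i)\,\phi(m_v)\approx\frac1J\sum_j\mathbf 1\{y_j=i\}\,\phi(m_{u_j}^{-j}).$$
The right side is a function of the data. So the left side has expected posterior variance $O(n^{-1/2})$. Invert $W$ and apply (F1).

The expectation in (4.1) equals $\mathbb E(\rho^{\otimes k}-\bar\rho^{\otimes k})(\Phi)$. Expand it along the segment from $\bar\rho$ to $\rho$. The linear term has mean zero. The remainder is at most $Ck^2\|\rho-\bar\rho\|_{q+2}^2\|\Phi\|_{C^{2q+4}}$, because the other $k-2$ factors are probability measures. ∎

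*Proof of Proposition 3.1.* **(1)** The first estimate is in Lemma 4.1. For the second, expand $\ell(\langle M(\sigma_1,\sigma_2)\rangle)$ in (3.1) around $m_1^{\sf T}Mm_2$. The linear term is $O(n^{-1/2})$ by (4.1). The remainder is $O(\mathbb E|\Gamma_2|^2)$.

**(2)** Add a vertex to the model with $n$ vertices and degree parameter $d^-=dn/(n+1)$, keeping the edge rates fixed. Let $\mathbb E_0$ average over its neighbours $v_1,\dots,v_k$ and its marks $b_1,\dots,b_l$ under the reference law. Put $w=\pi e^{-\int(b-1)dh}\prod_ab_a$, with products taken coordinatewise. The unnormalized posterior of the new label is
$$x(i)=w(i)\Big\langle e^{-\frac{d^-}n\sum_u(M(i,\sigma_u)-1)}\prod_jM(i,\sigma_{v_j})\Big\rangle .$$
The new data have density $|x|_1$ with respect to the reference law. So $\mathbb E\log L$ increases by $\mathbb E\,\mathbb E_0\,\ell(|x|_1)$.

The exponent in $x(i)$ is bounded, and it is $O(n^{-1/2})$ in $L^2$ because $M\pi=\mathbf 1$. We may therefore drop it. Now expand around $x^0=w\prod_jMm_{v_j}$ as in (1). All derivatives involved are at most $C^{k+l+1}$, which is summable against the Poisson weights. The increase is therefore
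$$\mathbb E\,\mathbb E_0\,\ell(|x^0|_1)+O(n^{-1/2})=\mathbb E\,\Psi(h+d\hat{\boldsymbol\nu}_n)+O(n^{-1/2}).$$
Here we used that the data at $d^-$ and at $d$ are $O(n^{-1/2})$-close in total variation. The correction of the mean and the pins at the new vertex also cost $O(n^{-1/2})$. So does rescaling $\theta$ from size $n$ to size $n+1$.

Finally, (1) gives $\tilde F_n(d,h)-\tilde F_n(d^-,h)=\frac d2\mathbb E\,\mathcal E(\boldsymbol\nu_n)+O(n^{-1/2})$. Subtracting proves (2).

**(3)** A superscript $-v$ now means that vertex $v$ is deleted. Let $\mathcal F^{-v}$ be generated by $\theta$ and the remaining labels and data. Restoring a vertex reweights the posterior by a function of its $k$ neighbours' labels, apart from the negligible exponential above. So the bounds on $\Gamma_k$ and $\Gamma_{k+1}$ give
$$m_1\approx m_1^{-2}.\tag{4.3}$$
Fix $\phi$ with $\|\phi\|_{C^{q+2}}\le1$, and put
$$g_v=\mathbb E[\phi(m_v)\mid\mathcal F^{-v}],\qquad\xi_v=\phi(m_v)-g_v .$$
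Define $\xi_1'$ in the same way in the model without vertex $2$, and $\xi_2'$ symmetrically. Then $\xi_1'$ is $\mathcal F^{-2}$-measurable and is centered given $\mathcal F^{-1}$, so (F2) applies. Moreover, $\xi_1-\xi_1'$ is $\phi(m_1)-\phi(m_1^{-2})$ centered given $\mathcal F^{-1}$. By (4.3),
$$\boldsymbol\nu_n(\phi)\approx\frac1n\sum_vg_v.$$

In the notation of (2), applied to the model without $v$, the bound on $\Gamma_k$ gives
$$g_v\approx\mathbb E_0\Big[\sum_iw(i)\prod_jM(i,\sigma_{v_j})\ \phi\big(x^0/|x^0|_1\big)\Big].$$
The right side is a convergent series of integrals of $C^{q+2}$ functions against powers of $\rho^{-v}$. By Lemma 4.1 we may replace $\rho^{-v}$ by $\bar\rho^{-v}$, one factor at a time. This gives $g_v\approx(T_p\boldsymbol\nu_n^{-v})(\phi)$, and then $g_v\approx(T_p\boldsymbol\nu_n)(\phi)$ by (4.3). Apply (F1).

**(4)** Simulate $X$ from $X'$, using the same pins. For smooth convex $\phi$,
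$$\frac1n\sum_v\big(\phi(m_v')-\phi(m_v)\big)\ge\mathbb E\Big[\frac1n\sum_v\nabla\phi(m_v)\cdot(e_{\sigma_v}-m_v)\ \Big|\ X,X'\Big].$$
The right side tends to $0$ in $L^2$, by the bound on $\rho-\bar\rho$. ∎

## 5 Fixed points of belief propagation

Fix $p=(d,h)$ with $d>0$, and write $T=T_p$ and $B=B_p$. Let $m\star b=D(m)b/(m\cdot b)$ denote a Bayes update. For $\beta\in\mathcal P$, define
$$\mathcal L_\beta\phi(m)=d\int(m_0^{\sf T}Mm)\,\phi(m_0\star Mm)\,\beta(dm_0).$$
Let $\alpha,\gamma\in\mathcal P$ and $x=\gamma-\alpha$. Since $x$ annihilates affine functions, differentiating the Poisson intensity gives
$$T\gamma-T\alpha=\mathcal L_\beta^*x,\quad\text{where }\beta=\int_0^1T(\alpha+ux)\,du,\tag{5.1}$$
$$\partial_uB(\alpha+ux)\big|_{u=0}=d\,\mathcal E(T\alpha-\alpha,x).\tag{5.2}$$
Let $\mathcal E_N$ be the form $\mathcal E$ with a positive matrix $N$ in place of $M$. If $x$ and $y$ annihilate affine functions, then
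$$\mathcal E(x,\mathcal L_\beta^*y)=d\int\mathcal E_{MD(m_0)M}(x,y)\,\beta(dm_0)=\mathcal E(\mathcal L_\beta^*x,y).\tag{5.3}$$

### 5.1 Comparable laws

**Lemma 5.1.**

1. *$T$ preserves $\preceq$.*
2. *If $\alpha\preceq\gamma$ and $\alpha'\preceq\gamma'$, then $\mathcal E(\gamma-\alpha,\gamma'-\alpha')\ge0$.*
3. *If $\alpha,\gamma$ are comparable and $T\alpha\ne T\gamma$, then $\mathcal E(T\gamma-T\alpha,\gamma-\alpha)>0$.*
4. *If $\alpha$ and $T\alpha$ are comparable, then $T^r\alpha$ converges monotonically to a fixed point whose Bethe value is at least $B(\alpha)$. In particular $B(\alpha)\le f(p)$.*

*Proof.* If $\alpha\preceq\gamma$, there is a martingale coupling $(m,m')$. Relabelling marks through it turns marks of intensity $\hat\gamma$ into marks of intensity $\hat\alpha$. This proves (1).

Taylor's formula along the coupling gives a finite positive measure $\omega$ such that
$$(\gamma-\alpha)(\phi)=\int\partial_u^2\phi(m)\,\omega(dm,du).\tag{5.4}$$
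Now (2) follows from
$$\partial_u^2\partial_{u'}^2\,\ell(m^{\sf T}Nm')=\frac{2\big[(m^{\sf T}Nm')(u^{\sf T}Nu')-(u^{\sf T}Nm')(m^{\sf T}Nu')\big]^2}{(m^{\sf T}Nm')^3}.$$

For (3), use (5.1) and (5.3), noting that $m_0>0$ almost surely under $\beta$. For $N=MD(m_0)M$, the bracket above is a positive definite inner product of $Mm\wedge Mu$ and $Mm'\wedge Mu'$. Hence
$$\mathcal E_N(\gamma-\alpha,\gamma-\alpha)\ge c(m_0)\Big|\int(Mm\wedge Mu)^{\otimes2}\,d\omega\Big|^2,\qquad c(m_0)>0 .$$
Since $\pi\cdot Mm=1$ and $\pi\cdot Mu=0$, the right side vanishes only if $Mu=0$ almost everywhere. In that case $\hat\alpha=\hat\gamma$ and $T\alpha=T\gamma$.

For (4), suppose $\alpha\preceq T\alpha$, and let $\alpha_u=\alpha+u(T\alpha-\alpha)$. Then $\alpha_u\preceq T\alpha\preceq T\alpha_u$. By (5.2) and (2), $B(T\alpha)\ge B(\alpha)$. Iterate. The case $T\alpha\preceq\alpha$ is the same. ∎

The *interpolation path* with reference law $\alpha$ is
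$$p_t^\alpha=\big(td,\ h+(1-t)d\hat\alpha\big),\qquad 0\le t\le1.$$
For the rest of this section $\nu$ is a maximizer at $p$, and $p_t=p_t^\nu$. Put $\gamma_t=t\gamma+(1-t)\nu$. For $g\ge0$, the definitions give $T_{p_t+g}\gamma=T_{p+g}\gamma_t$ and
$$B_{p_t+g}(\gamma)-B_{p_t}(\nu)=B_{p+g}(\gamma_t)-B_p(\nu)-\tfrac d2t(1-t)\,\mathcal E(\gamma-\nu).$$
Suppose $\gamma$ is a fixed point at $p_t+g$ that is comparable with $\nu$. Then $\gamma_t$ is comparable with $T_{p+g}\gamma_t=\gamma$. By Lemma 5.1(4),
$$B_{p_t+g}(\gamma)-B_{p_t}(\nu)\le f(p+g)-f(p)-\tfrac d2t(1-t)\,\mathcal E(\gamma-\nu).\tag{5.5}$$
At $p_0$ the only fixed point is $\nu$. Taking $g=0$ and applying Lemma 5.1(3) to $\nu$ and $\gamma_t$, we obtain the following.

**(C)** *If $\gamma\neq\nu$ is a fixed point at $p_t$ comparable with $\nu$, then $t>0$ and $\mathcal E(\gamma-\nu)>0$. If also $t<1$, then $B_{p_t}(\gamma)<B_{p_t}(\nu)$.*

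### 5.2 Marginal stability of maximizers

Let $m_0,m_1,\dots$ be i.i.d. with law $\beta$. Put
$$N_r=MD(m_1)M\cdots D(m_{r-1})M,\qquad|N|=\pi^{\sf T}N\pi,$$
$$\kappa(N)=\frac{\|\wedge^2N\|_F}{|N|^2},\qquad\chi_r(d,\beta)=d^r\,\mathbb E\,|N_r|\,\kappa(N_r)^2 .$$
Here $\wedge^2N$ is the matrix of $2\times2$ minors. All entries of $N_r$ are within a constant factor of $|N_r|$, and $\mathbb E|N_r|=1$.

By Birkhoff's theorem, $M$ contracts Hilbert's projective metric by a factor $\vartheta<1$. Diagonal matrices do not expand this metric. Hence $\kappa(N_r)\le C\vartheta^r$. We choose $K$ so large that $d\vartheta^K<1$ for all degrees under consideration.

Write $\psi(m)=m_0\star N_rm$. Then $\mathcal L^r_\beta\phi(m)=d^r\,\mathbb E\big[(m_0^{\sf T}N_rm)\,\phi(\psi(m))\big]$, and direct differentiation gives
$$\partial_u^2\mathcal L_\beta^r\phi=d^r\,\mathbb E\big[(m_0^{\sf T}N_rm)\,\nabla^2\phi(\psi)[\partial_u\psi,\partial_u\psi]\big],\qquad|\partial_u\psi|\asymp\frac{|\wedge^2(D(m_0)N_r)(m\wedge u)|}{|N_r|^2}.\tag{5.6}$$
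Each derivative of $\psi$ of positive order is $O(\kappa(N_r))$.

Let $\mathcal Y$ be the space of functionals on $C^K(\Delta)$ that annihilate affine functions. It follows from (5.6) that
$$\|\mathcal L_\beta^{*r}y\|\le C\chi_r(d,\beta)\,\|y\|,\qquad y\in\mathcal Y.\tag{5.7}$$
The chain rule also gives
$$\|\mathcal L_\beta^r\phi\|_{C^K}\le C(d\vartheta^K)^r\|\phi\|_{C^K}+C_r\|\phi\|_{C^{K-1}}.$$
Split $\phi$ into a mollification and a remainder that is small in $C^{K-1}$. For some $r_0$ this yields, uniformly in $\beta$,
$$\|\mathcal L_\beta^{*r_0}y\|\le\tfrac12\|y\|+C\|y\|_{K+1}.\tag{5.8}$$

**Lemma 5.2.** *The maximizer $\nu$ satisfies $\sup_r\chi_r(d,\nu)<\infty$.*

*Proof.* We first show that every fixed point $\beta$ satisfies
$$\chi_{2r}\ge c\,\chi_r^2,\tag{5.9}$$
with $c$ uniform over bounded parameters. Write $N_{2r}=ND(m)N'$ with independent factors. Then $|N_{2r}|\le C|N||N'|$. Let
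$$H=d^r\,\mathbb E\big[(\wedge^2N)^{\sf T}(\wedge^2N)/|N|^3\big],\qquad\Lambda=\wedge^2D(m).$$
Since $N$ and $N^{\sf T}$ have the same law,
$$\chi_{2r}\ge c\,\mathbb E\operatorname{tr}(H\Lambda H\Lambda)\ge c\,\mathbb E\big[\min_im(i)^4\big]\,\|H\|_F^2 .$$
The last expectation is bounded below, because with probability bounded below no mark is observed. As $\operatorname{tr}H=\chi_r$, this proves (5.9). Consequently a bounded sequence $(\chi_r)$ is bounded by $1/c$.

Fix $t\in(0,1)$. For $\theta>0$, let $\nu_\theta=\lim_rT_{p_t+\theta\varpi}^r\nu$. By Lemma 5.1, this fixed point dominates $\nu$, increases with $\theta$, and has Bethe value at least $B_{p_t+\theta\varpi}(\nu)$. By (C), $\nu_\theta\to\nu$ as $\theta\downarrow0$.

Let $\phi(m)=|m|^2$, and choose $\theta$ at which the monotone function $\nu_\theta(\phi)$ is differentiable. We have $\nu_{\theta+\varepsilon}\succeq T^R_{p_t+(\theta+\varepsilon)\varpi}\nu_\theta$. Differentiating at $\varepsilon=0$ gives
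$$\sum_{r<R}z(\mathcal L^r_{\nu_\theta}\phi)\le\partial_\theta\,\nu_\theta(\phi)\qquad\text{for all }R.$$
Here $\mathcal L$ uses degree $td$, and $z$ is the change in the law $\nu_\theta$ caused by observing one more pin.

Represent $z$ as in (5.4). The pins span $\mathbb R^q$, and so does the support of $\nu_\theta$. Hence the vectors $m\wedge u$ span $\wedge^2\mathbb R^q$ under $\omega$. By (5.6),
$$z(\mathcal L_{\nu_\theta}^r\phi)\ge c_\theta\,\chi_r(td,\nu_\theta).$$
So this sequence is summable, and (5.9) gives $\chi_r(td,\nu_\theta)\le1/c$. Let $\theta\downarrow0$ and then $t\uparrow1$. ∎

*Proof of Proposition 3.2.* For (1), apply Lemma 5.1(3) to $\delta_\pi\preceq\gamma$, and note that $\mathcal E(\delta_\pi,\cdot)=0$.

Next, $\chi_r(d,\delta_\pi)\asymp(d\lambda^2)^r$. If $f(d)=0$, then $\delta_\pi$ is a maximizer, so Lemma 5.2 gives (2).

For (3), let $\phi(m)=|m-\pi|^2$, and suppose that fixed points $\gamma_j$ converge to $\delta_\pi$. By (5.1) and (5.6), there are $\beta_j\to\delta_\pi$ with
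$$\gamma_j(\phi)=(\gamma_j-\delta_\pi)(\mathcal L^r_{\beta_j}\phi)\le C\chi_r(d_j,\beta_j)\,\gamma_j(\phi).$$
Taking $r$ and then $j$ large forces $\gamma_j=\delta_\pi$. ∎

### 5.3 Positivity in marginal directions

**Lemma 5.3.** *If $y\in\mathcal Y$ is nonzero and $\mathcal L_\nu^*y=y$, then $\mathcal E(y)>0$.*

*Proof.* Consider the local limit of the model. It is a Poisson$(d)$ Galton–Watson tree with root $o$, labels and marks. Place independent messages at depth $R$, with law $m(i)\nu(dm)/\pi_i$ given label $i$. Propagate them towards the root by Bayes' rule.

Because $\nu=T\nu$, these constructions are consistent in $R$. They define inward messages on the whole tree, and Bayes' rule then defines the outward ones. Seen from an edge, the two half-trees are independent copies of this construction given the labels of their roots. So the network is unimodular.

The messages define a Markov random field of labels on the tree. Write $\bar m_v$ for its marginals and $C_{uv}$ for the covariance matrix of $e_{\sigma_u}$ and $e_{\sigma_v}$.

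For $v$ at depth $r\ge1$, let $m_0,\dots,m_r$ be the posteriors of the vertices on the path from $o$ to $v$, each given only its own marks and off-path messages. The joint law of $(\sigma_o,\sigma_v)$ in the field is
$$\mu=D(m_0)N_rD(m_r)/(m_0^{\sf T}N_rm_r).$$
Hence $|C_{ov}|\le C\kappa(N_r)$. Applying Mecke's formula $r$ times gives
$$\mathbb E\sum_{|v|=r}\Phi(m_0,\dots,m_r)=d^r\,\mathbb E\big[(m_0^{\sf T}N_rm_r)\,\Phi(m_0,\dots,m_r)\big],\tag{5.10}$$
where on the right the $m_i$ are i.i.d. with law $\nu$.

Let $\hat y$ be the image of $y$ under $m\mapsto Mm$. By the iterated form of (5.3) and by (5.10),
$$\mathcal E(y)=\mathcal E(y,\mathcal L_\nu^{*(r+1)}y)=d\;\mathbb E\sum_{|v|=r}\iint\ell(b^{\sf T}\mu b')\,\hat y(db)\hat y(db').$$
Write $b^{\sf T}\mu b'=(b\cdot\bar m_o)(b'\cdot\bar m_v)+b^{\sf T}C_{ov}b'$, and expand in $C_{ov}$. The terms of order $0$ and $1$ are sums of functions that are affine in $b$ or in $b'$, so they vanish. The remainder after order $2$ is $O(|C_{ov}|^3)$ in $C^{2K}$. Put
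$$S_v=\int\frac{bb^{\sf T}}{b\cdot\bar m_v}\,\hat y(db).$$
By Lemma 5.2 and the bound $\kappa(N_r)\le C\vartheta^r$, we obtain
$$\mathcal E(y)=\frac d2\,\mathbb E\sum_{|v|=r}\operatorname{tr}(S_oC_{ov}S_vC_{vo})+O(\vartheta^r).\tag{5.11}$$

We now use two standard facts. The bounded equivariant operators on a unimodular network form a finite von Neumann algebra with trace $\tau(A)=\mathbb E\operatorname{tr}A_{oo}$ [AL07, §5]. In such an algebra, closed symmetric affiliated operators are self-adjoint, and $\tau(AA')\ge0$ for positive $A,A'\in L^2(\tau)$; see [Nel74]. Thus any two positive semidefinite equivariant kernels with $\mathbb E\sum_v(|A_{ov}|^2+|A'_{ov}|^2)<\infty$ satisfy
$$\mathbb E\sum_v\operatorname{tr}(A'_{ov}A_{vo})\ge0.$$

For $0<\eta<1$, take $A_{uv}=\eta^{{\rm dist}(u,v)}C_{uv}$ and $A'_{uv}=S_uA_{uv}S_v$. The kernel $A$ is positive semidefinite, as a Schur product of covariance kernels, and hence so is $A'$. Both are square integrable by Lemma 5.2. Summing (5.11) with weights $\eta^{2r}$ gives
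$$\mathcal E(y)/(1-\eta^2)\ge-C.$$
Letting $\eta\uparrow1$ shows that $\mathcal E$ is nonnegative on the space $\mathcal Y_1$ of fixed vectors of $\mathcal L_\nu^*$.

Suppose now that $\mathcal E(y)=0$. By Cauchy–Schwarz, $\mathcal E(y,\cdot)$ vanishes on $\mathcal Y_1$. For any $z\in\mathcal Y$, the averages $R^{-1}\sum_{r<R}\mathcal L_\nu^{*r}z$ are bounded, by (5.7) and Lemma 5.2. They have a weak-$*$ limit point $z_\infty\in\mathcal Y_1$. By (5.3),
$$\mathcal E(y,z)=\mathcal E(y,z_\infty)=0.$$
So $m\mapsto\int\ell(b\cdot m)\,\hat y(db)$ is affine. All derivatives of $\ell$ at $1$ of order at least two are nonzero. Expanding at $m=\pi$ therefore shows that $\hat y$ annihilates polynomials, so $\hat y=0$. But $\mathcal L_\nu\phi$ is a function of $Mm$, so $y=\mathcal L_\nu^*y=0$, a contradiction. ∎

Let $\mathcal D_\varepsilon(\nu)$ be the compact set of $\gamma\in\mathcal P$ such that $\gamma\preceq\gamma'$ for some $\gamma'\in\mathcal P$ with $\|\gamma'-\nu\|\le\varepsilon$.

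**Proposition 5.4.**

1. *There are $\varepsilon,c,C>0$ such that, if $t\in[0,1]$, $\alpha\in\mathcal P$, $\|\alpha-\nu\|\le\varepsilon$ and $\gamma\in\mathcal D_\varepsilon(\nu)$, then*
$$\mathcal E(\gamma-\alpha)\ge c\|\gamma-\alpha\|^2-C\big\|(\gamma-T_{p_t^\alpha}\gamma)-(\alpha-T\alpha)\big\|^2 .$$
2. *For $t_1<1$ there are $\varepsilon,C>0$ such that $\|\gamma-\nu\|\le C\|\gamma-T_{p_t}\gamma\|$ whenever $t\le t_1$ and $\|\gamma-\nu\|\le\varepsilon$.*

*Proof.* Suppose (1) fails for $(t_j,\alpha_j,\gamma_j)$ with $\varepsilon=c=1/j$ and $C=j$. Put $x_j=\gamma_j-\alpha_j$, which is nonzero. Let $e_j$ be the vector in the last norm. Since $\mathcal E$ is a bounded form, $\|e_j\|=o(\|x_j\|)$.

Pass to a subsequence with $t_j\to t$ and $\gamma_j\to\gamma$. Then $\gamma\preceq\nu$ is a fixed point at $p_t$, and $\mathcal E(\gamma-\nu)\le0$. By (C), $\gamma=\nu$.

By (5.1), $e_j=x_j-t_j\mathcal L_{\beta_j}^*x_j$ with $\beta_j\to\nu$. Let $y$ be a weak-$*$ limit of $y_j=x_j/\|x_j\|$ along a further subsequence. By Arzelà–Ascoli, the convergence also holds in $\|\cdot\|_{K+1}$. From (5.8),
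$$1\le\|\mathcal L_{\beta_j}^{*r_0}y_j\|+o(1)\le\tfrac12+C\|y_j\|_{K+1}+o(1),$$
so $y\ne0$. Moreover $y=t\mathcal L_\nu^*y$, which forces $t=1$ by (5.7) and Lemma 5.2. But $\mathcal E(y)\le0$, contradicting Lemma 5.3.

If (2) fails, the same argument with $\alpha_j=\nu$ forces $t=1$, contradicting $t\le t_1$. ∎

## 6 The free energy up to $O(\sqrt n)$

We first identify the limit of $F_n/n$, and then use it to obtain the rate.

At $p_0^\alpha$ there are no edges, so $F_n(p_0^\alpha)=n\Psi(h+d\hat\alpha)$. Integrating (3.1) for $\tilde F_n$ and using Proposition 3.1(1) gives the interpolation identity
$$\frac1nF_n(p_t^\alpha)=B_{p_t^\alpha}(\alpha)+\frac d2\int_0^t\mathbb E\,\mathcal E\big(\boldsymbol\nu_n(p_u^\alpha)-\alpha\big)\,du+O(n^{-1/2}).\tag{6.1}$$

Call $\gamma$ *attained* at $p$ if it lies in the support of a subsequential limit law of $\boldsymbol\nu_n(p_n)$, for some $p_n\to p$. Attained laws are fixed points, by Proposition 3.1(3). By Proposition 3.1(2), some $\gamma$ attained with $p_n=p$ satisfies
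$$B_p(\gamma)\ge\limsup_nF_n(p)/n.\tag{6.2}$$

### 6.1 The limit

Say that $\nu\in\mathcal P$ is the *top law* at $p$ if, as $|g|\to0$ with $g\ge0$,
$$\limsup_n\Big|\frac{F_n(p+g)-F_n(p)}n-[g,\nu]\Big|=o(|g|).$$

**Lemma 6.1.** *Let $\nu$ be the top law at $p$, and let $\varepsilon>0$. There is $c>0$ such that, for all large $n$ and all $p'$ in a neighbourhood of $p$,*
$$\mathbb P\big(\boldsymbol\nu_n(p')\notin\mathcal D_\varepsilon(\nu)\big)\le e^{-cn}.$$

*Proof.* The integrals of the functions $\ell(b\cdot m)$ determine all moments of $m-\pi$ of order at least two. Hence they determine a probability law on $\Delta$. By compactness, there are marks $b_1,\dots,b_k$ such that any law whose integrals of $\ell(b_i\cdot m)$ are close enough to those of $\nu$ is as close to $\nu$ as we wish.

For $g=\sum_ig_i\delta_{b_i}$, let $X^g$ be the perturbed data $X$ at $p'$ together with new marks of intensity $g$. Put
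$$V(g)=\frac1n\mathbb E\big[\log L(X^g)-\log L(X)\mid X\big].$$
Let $\nu^g$ be the conditional mean, given $X$, of the empirical law of the marginals given $X^g$. By Jensen's inequality it dominates the empirical law for $X$. As in (3.1), $V$ is convex in each coordinate and $\partial_iV(g)=[\delta_{b_i},\nu^g]$.

By (3.2) and Jensen's inequality, $V(g)$ is exponentially concentrated around its mean. Take $g^0=\eta\sum_i\delta_{b_i}$ with $\eta$ small, and then take $p'$ close to $p$. With probability $1-e^{-cn}$, the difference $|V(g)-[g,\nu]|$ is then an arbitrarily small multiple of $\eta$ at the points $g^0$ and $g^0\pm\eta\delta_{b_i}$.

By convexity, each $[\delta_{b_i},\nu^{g^0}]$ is close to $[\delta_{b_i},\nu]$, so $\nu^{g^0}$ is close to $\nu$. Finally, apply the same small correction of the mean to $\nu^{g^0}$ and to the empirical law for $X$. ∎

**Proposition 6.2.** *Let $\nu$ be any maximizer at $p$, and let $p_t=p_t^\nu$. Then*
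$$\int_0^1\mathbb E\|\boldsymbol\nu_n(p_t)-\nu\|^2\,dt\to0 .$$
*Moreover $F_n(p_t)/n\to B_{p_t}(\nu)$ for $t\le1$, and $\nu$ is the top law at $p_t$ for $t<1$. In particular $F_n(p)/n\to f(p)$.*

*Proof.* Let $t_0$ be the largest time such that the integral over $[0,t_0]$ tends to $0$. By (6.1), $F_n(p_t)/n\to B_{p_t}(\nu)$ for $t\le t_0$.

*Step 1: $\nu$ is the top law at $p_t$ if $t\le t_0$ and $t<1$.* There are $u_n\le t$ with $u_n\to t$ and $\boldsymbol\nu_n(p_{u_n})\to\nu$ in probability. For $t=0$ this follows from Proposition 3.1(3). Convexity along $g$ at $p_{u_n}$ gives
$$\liminf_n\frac{F_n(p_t+g)-F_n(p_t)}n\ge[g,\nu].$$

For the upper bound, put $g'=g+|g|^2\varpi$. Then $p_{u_n}\trianglelefteq p_t+g'$ for large $n$. By Proposition 3.1(4), the fixed point $\gamma^g$ given by (6.2) at $p_t+g'$ dominates $\nu$.

As $g\to0$, any limit point of $\gamma^g$ is a fixed point at $p_t$ that dominates $\nu$ and has Bethe value at least $B_{p_t}(\nu)$. By (C), $\gamma^g\to\nu$. Proposition 5.4(2) then gives $\|\gamma^g-\nu\|=O(|g|)$. Since $\nu$ is a stationary point of $B_{p_t}$ by (5.2),
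$$\limsup_nF_n(p_t+g')/n\le B_{p_t+g'}(\gamma^g)=B_{p_t}(\nu)+[g,\nu]+O(|g|^2).$$

*Step 2: $t_0=1$.* Suppose $t_0<1$, and take $t>t_0$ close to $t_0$. By Step 1, Lemma 6.1 applies at $p_{t_0}$. Combining it with (6.1) and Propositions 5.4(1) and 3.1(3) gives
$$\frac1nF_n(p_t)\ge B_{p_t}(\nu)+c\int_{t_0}^t\mathbb E\|\boldsymbol\nu_n(p_u)-\nu\|^2\,du-o(1).\tag{6.3}$$
Let $\gamma^t$ be given by (6.2) at $p_t$. By Lemma 6.1, its limit points as $t\downarrow t_0$ are dominated by $\nu$. They have Bethe value at least $B_{p_{t_0}}(\nu)$, so they equal $\nu$ by (C).

By Proposition 5.4(2), $\gamma^t=\nu$ for $t$ close to $t_0$. Thus $\limsup_nF_n(p_t)/n\le B_{p_t}(\nu)$. The integral in (6.3) therefore tends to $0$, contradicting the definition of $t_0$. ∎

**Corollary 6.3.** *At every $p$ there is a top law $\nu^+(p)$, and it is a maximizer. It dominates every maximizer at $p$, and every law attained at a parameter $p'\trianglelefteq p$.*

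*Proof.* By Proposition 6.2, each maximizer at $p$ is the limit in probability of $\boldsymbol\nu_n(p_n)$ for some $p_n\to p$. In particular it is attained.

Choose a maximizer $\nu_\theta$ at $(d+\theta,h+\theta\varpi)$. By Proposition 3.1(4), $\nu_\theta$ increases with $\theta$ and dominates all the laws in the statement. Let $\nu^+$ be its limit as $\theta\downarrow0$. This is a maximizer at $p$, because $f=\lim F_n/n$ is continuous.

If $\nu'$ is a maximizer at $p+g$, convexity along $g$ gives
$$[g,\nu^+]\le f(p+g)-f(p)\le[g,\nu'].$$
As $g\to0$, the limit points of $\nu'$ are maximizers at $p$, so they are dominated by $\nu^+$. Hence $[g,\nu']\le[g,\nu^+]+o(|g|)$. ∎

### 6.2 Approximate fixed points

**Lemma 6.4.** *For each $p$ there is $C$ such that*
$$B_p(\alpha)\le f(p)+C\|\alpha-T_p\alpha\|^2\qquad\text{for all }\alpha\in\mathcal P.$$

*Proof.* By compactness it suffices to prove this near each point of $\mathcal P$. It is immediate near a law that is not fixed, and near a fixed point with $B_p<f(p)$. So let $\alpha$ be close to a maximizer $\nu$, and let $p_t=p_t^\nu$.

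For $t<1$ and $\eta>0$, put $g=\eta(1-t)\varpi$ and $\gamma^{t,\eta}=\nu^+(p_t+g)$. By Proposition 6.2, $\nu$ is a maximizer at $p_t$, so $\gamma^{t,\eta}\succeq\nu$. The left side of (5.5) is then $f(p_t+g)-f(p_t)\ge0$. Since $f$ is Lipschitz, dividing (5.5) by $1-t$ gives
$$t\,\mathcal E(\gamma^{t,\eta}-\nu)\le C\eta .$$
By compactness and (C), $\gamma^{t,\eta}\to\nu$ as $\eta\to0$, uniformly in $t<1$. Fix $\eta$ so that $\|\gamma^{t,\eta}-\nu\|\le\varepsilon$ for all $t<1$, where $\varepsilon$ is from Proposition 5.4(1).

We claim that $p_t^\alpha\trianglelefteq p_t+g$ for all $t$ when $\alpha$ is close enough to $\nu$. Couple $b\sim\hat\nu$ and $b'\sim\hat\alpha$ with $\mathbb E|b-b'|$ small. Both are at least $2b_0\mathbf 1$, so
$$b'=(1-w)b+wb'',\qquad w=\min(1,|b-b'|/b_0),\quad b''\in\mathcal B.$$
Keep each mark $b$ with probability $1-w$ and relabel it $b'$. The missing intensity $wb''$ is a nonnegative combination of pins. Its total rate is $O((1-t)\mathbb E|b-b'|)$, so it can be supplied by relabelling the pins in $g$.

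By Corollary 6.3, every law $\gamma$ attained at $p_t^\alpha$ therefore lies in $\mathcal D_\varepsilon(\nu)$. As $\gamma=T_{p_t^\alpha}\gamma$, Proposition 5.4(1) gives
$$\mathcal E(\gamma-\alpha)\ge-C\|\alpha-T_p\alpha\|^2.$$
Now let $n\to\infty$ in (6.1) at $t=1$, and use Fatou's lemma. ∎

### 6.3 Proof of Proposition 3.3

Let $p=(d,0)$. By Proposition 3.1(2), Lemma 6.4 and Proposition 3.1(3),
$$\tilde F_{n+1}(p)-\tilde F_n(p)\le f(d)+Cn^{-1/2}.$$
Summing over $n$ proves (3.3).

For (3.4), let $\nu=\nu^+(p)$. It is the top law at $p_t^\nu$ for $t<1$ by Proposition 6.2, and for $t=1$ by Corollary 6.3. Consider the nearby path
$$p_t'=(td',(1-t)d'\hat\nu).$$
Cover $[0,1]$ by finitely many of the neighbourhoods from Lemma 6.1. For $d'$ close to $d$, this gives $\boldsymbol\nu_n(p'_t)\in\mathcal D_\varepsilon(\nu)$ with probability $1-e^{-cn}$, uniformly in $t$.

The maps $T_{p_t'}$ and $T_{p^\nu_t}$ differ by $O(|d'-d|)$. So Propositions 5.4(1) and 3.1(3) give
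$$\mathbb E\,\mathcal E\big(\boldsymbol\nu_n(p_t')-\nu\big)\ge-C\big(n^{-1/2}+(d'-d)^2\big).$$
Insert this in (6.1) with degree $d'$ and reference law $\nu$. Since $T_p\nu=\nu$,
$$B_{(d',0)}(\nu)=f(d)+\tfrac12\mathcal E(\nu)(d'-d)+O\big((d'-d)^2\big).$$
This proves (3.4) with $\frac12\mathcal E(\nu)$ in place of $f'(d+)$, and hence $f'(d+)\ge\frac12\mathcal E(\nu)$.

Finally, $\mathcal E$ is nondecreasing for $\preceq$ in each argument. So Proposition 3.1(1) and Lemma 6.1 show that $\limsup_n\frac1n\partial_d\tilde F_n(d')\le\frac12\mathcal E(\nu)+o(1)$ as $d'\downarrow d$. This gives the reverse inequality. ∎
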